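# Limit Laws and Bootstrap Inference for Scalar-on-Image Regression via Total Variation

Claude

*Autonomous unpublished manuscript*

## Abstract

We derive the asymptotic distribution of the total variation estimator of a coefficient image in linear and logistic scalar-on-image regression. The domain is a torus of dimension $d\ge2$, the dispersion is known, and the true image is any function of bounded variation. The predictors are sub-Gaussian, with an information spectrum that behaves like $s(x)^2|\omega|^{-2a}$ for some $a>d/2-1$. The penalty has the minimax order, or is smaller within a stated range. The rescaled prediction error converges to a deterministic constant. Outside a set of locations of vanishing volume, the rescaled pointwise error converges in law to the minimizer of a convex problem driven by white noise. Neither limit involves the singular part of the gradient, so edges have no first-order cost. A smoothed bootstrap gives intervals of minimax-order length which, after an arbitrarily small relative widening, have at least nominal asymptotic coverage outside a vanishing set. In the undersmoothed linear model, a pure-noise bootstrap achieves this coverage uniformly over total variation balls. The unsmoothed bootstrap can be inconsistent for the prediction error.

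**Keywords:** Bootstrap; Functional regression; Limit distribution; Stochastic homogenization; Total variation

## 1 Introduction

This paper determines how the total variation (TV) estimator of a coefficient image fluctuates around the truth. The question arises in neuroimaging, where a fitted image is read as a map of the regions related to a clinical outcome. A TV fit can display patches with sharp boundaries even when the response is pure noise. Reading such a map therefore requires a sampling distribution.

Wang and Zhu (2017) relate a response $Y$ to an image $X$ and covariates $Z$ through a generalized linear model with predictor

$$\eta=\theta_0^TZ+\langle X,\beta_0\rangle,\tag{1}$$

where $\beta_0$ has bounded variation. They estimate $\beta_0$ by TV-penalized likelihood, state error bounds, and suggest the bootstrap for a confidence band. They give no distribution theory.

Model (1) is both a functional and a high-dimensional regression. In functional regression with a quadratic penalty, inference rests on a linear expansion of the estimator (Shang and Cheng 2015). For the Lasso, Knight and Fu (2000) obtain non-Gaussian limits in fixed dimension. State evolution can relate regression with a non-separable penalty to a Gaussian denoising problem (Berthier et al. 2020), but it leaves that problem to be analyzed. None of these methods identifies the limit of a TV fit whose effective dimension diverges.

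For TV itself, pointwise limit laws are known in univariate denoising (Mammen and van de Geer 1997; arXiv:2612.47023). In higher dimensions there are risk bounds (Hütter and Rigollet 2016; Sadhanala et al. 2016; Chatterjee and Goswami 2021), as well as pointwise bounds and representations (Zhang 2026; Chatterjee and Ghoshal 2026). For inverse problems, del Álamo and Munk (2020) attain minimax rates up to logarithms, and De Castro et al. (2024) prove stability of the support under a non-degenerate source condition. We know of no earlier pointwise limit law for a multivariate TV estimator at a nonparametric rate.

The key is the spatial correlation of the predictors. In two-dimensional denoising, noise competes with the penalty at every scale down to a pixel. Correlated predictors damp the fine scales, so the competition takes place at a single length $h$. Magnifying by $1/h$ produces a stationary random variational problem on $\mathbb R^d$.

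We make two contributions, under the assumptions on the design and penalty given in Sections 2 and 3. First, we obtain the exact asymptotic prediction error and the pointwise limit law, in measure over locations, for every $\beta_0$ of bounded variation. No sparsity, source condition or regularity of the edges is needed. Second, we justify bootstrap intervals for the coefficient image. The proof borrows cell problems and their duals from stochastic homogenization (Dal Maso and Modica 1986; Jikov et al. 1994; Cagnetti et al. 2022). The failure of the ordinary bootstrap has precedents for the Lasso (Chatterjee and Lahiri 2010) and for the Grenander estimator, where smoothing also repairs it (Sen et al. 2010). Coverage at most locations is in the spirit of Hall and Horowitz (2013).

Section 2 treats the linear model and constructs the limit. Section 3 treats generalized models, Section 4 the bootstrap, and Section 5 the limitations. All proofs are in the Appendix.

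## 2 Linear scalar-on-image regression model

Let $\mathbb T=\mathbb R^d/\mathbb Z^d$ with $d\ge2$. We observe $n$ independent copies of $(X,Y)$, where $X$ is a random function or distribution on $\mathbb T$ and

$$Y=\langle X,\beta_0\rangle+\varepsilon.\tag{2}$$

### 2.1 The space of bounded variation

Fix a norm $\varphi$ on $\mathbb R^d$, with dual unit ball $\mathbb B$. For a finite vector measure $\nu$, let $\varphi(\nu)$ be its variation measure with respect to this norm. The space $\mathrm{BV}$ consists of the $\beta\in L^1(\mathbb T)$ whose gradient $D\beta$ is a finite measure, and

$$\|\beta\|_{TV}=\int_{\mathbb T}\varphi(D\beta).$$

The Euclidean norm gives isotropic TV and the $\ell_1$ norm gives anisotropic TV. We write $D\beta=\nabla\beta\,dx+D^s\beta$ for the Lebesgue decomposition. All edges belong to the singular part $D^s\beta$.

### 2.2 Estimation

The estimator $\hat\beta$ minimizes

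$$\frac1{2n}\sum_{i=1}^n(Y_i-\langle X_i,\beta\rangle)^2+\lambda\|\beta\|_{TV}\tag{3}$$

over $\mathrm{BV}$. Fix $a>d/2-1$ and put $\Lambda=(1-\Delta)^{-a/2}$. Then $\|\Lambda\beta\|_2$ is the norm of the Sobolev space $H^{-a}$, which contains $\mathrm{BV}$. We assume the following.

**A1** $\beta_0\in\mathrm{BV}$. Given $X$, the error has mean zero, variance one and a uniformly bounded sub-Gaussian norm.

**A2** The sub-Gaussian norm of $\langle X,\beta\rangle$ is at most $C\|\Lambda\beta\|_2$ for every $\beta$.

**A3** The form $I(\beta,\beta')=E\langle X,\beta\rangle\langle X,\beta'\rangle$ satisfies $I(\beta,\beta)\ge c\|\Lambda\beta\|_2^2$ with $c>0$. For some continuous $s>0$ on $\mathbb T$, the form $I(\beta,\beta')-\int s^2\Lambda\beta\,\Lambda\beta'$ is given by a compact operator on $H^{-a}$.

We write $I(\beta)=I(\beta,\beta)$, so that $I(\hat\beta-\beta_0)$ is the excess prediction risk. Assumption A3 prescribes only the leading high-frequency behavior of the covariance. It holds for a Matérn field multiplied by a smooth positive amplitude. The eigenvalues decay like $l^{-2a/d}$, so for $d=2$ the decay exponent of Wang and Zhu is $q=a/2$, and every $q>0$ is allowed. Their Haar-diagonal covariance is replaced here by a locally stationary one.

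Define a resolution $h$, a prediction scale $r$, a pointwise scale $\sigma$, and a ratio $\kappa_n$ by

$$h=(\lambda\sqrt n)^{1/(1+a-d/2)},\qquad r=(nh^d)^{-1/2},\qquad \sigma=rh^{-a},\qquad \kappa_n=h/\sigma .$$

The penalty $\lambda=\lambda_n$ is deterministic and satisfies

$$r\to0,\qquad \kappa_n\to\kappa\in[0,\infty).\tag{4}$$

Equivalently, $\lambda n^{(1+a)/d}\to\infty$ and $\lambda n^{(2+2a)/(2+2a+d)}$ has a finite limit. In particular, $h\to0$. Unless stated otherwise, $\hat\beta$ may be any measurable minimizer of (3) up to an error $o_p(r^2)$. In uniform statements this error must be uniform too.

### 2.3 The limit law

Let $W$ be white noise on $\mathbb R^d$, on its canonical probability space $\Omega$. Translating $W$ turns each $u\in L^2(\Omega)$ into a stationary field $u(y)$ with $u(0)=u$. Let $P=-i\nabla$ be the generator of translations. The spectral theorem defines Fourier multipliers $m(P)$. If $m$ is the Fourier transform of $k\in L^1(\mathbb R^d)$, then $m(P)u=\int k(y)u(-y)\,dy$. We also write $m(P)W$ for the value of $k*W$ at the origin.

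Let $\mathcal D_L$ be the subspace of real variables with spectrum in $\{1/L\le|\omega|\le L\}$. Put $\mathcal D=\bigcup_L\mathcal D_L$ and $\Lambda_0=|P|^{-a}$. For $f\in\mathcal D_L$, set $\langle W,f\rangle=E[f\,m(P)W]$, where $m$ is any smooth, even, compactly supported function equal to one on that annulus. For $s>0$ and $p\in\mathbb R^d$, the *cell problem* is to minimize

$$J_{s,p}(u)=\frac{s^2}2E(\Lambda_0u)^2-s\langle W,\Lambda_0u\rangle+E\varphi(p+\nabla u)-\varphi(p),\qquad u\in\mathcal D .\tag{5}$$

This is the energy per unit volume of a perturbation of an image with constant gradient $p$.

**Proposition 2.1.** *Let $a>d/2-1$. The infimum in (5) is finite. Along any minimizing sequence, $u_k\to U_{s,p}$ in $L^1(\Omega)$ and $s^2E(\Lambda_0u_k)^2\to\mathcal R(s,p)$. Both limits are independent of the sequence and continuous in $(s,p)$. The variable $U_{s,p}$ has mean zero and is not constant. Moreover, $0<\mathcal R(s,p)\le C(1+|p|)$, locally uniformly in $s$.*

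Let $d_{BL}$ denote the bounded Lipschitz distance between the laws of two random variables.

**Theorem 2.1.** *Suppose that A1–A3 and (4) hold. Put $U_x=U_{s(x),\kappa\nabla\beta_0(x)}$. Then*

$$r^{-2}I(\hat\beta-\beta_0)\ \to_p\ \int_{\mathbb T}\mathcal R\{s(x),\kappa\nabla\beta_0(x)\}\,dx\tag{6}$$

*and*

$$\int_{\mathbb T}d_{BL}\Big(\frac{\hat\beta(x)-\beta_0(x)}\sigma,\ U_x\Big)\,dx\to0 .\tag{7}$$

*For every Borel set $B\subset\mathbb T$ and bounded Lipschitz function $\Psi$,*

$$\int_B\Psi\Big(\frac{\hat\beta(x)-\beta_0(x)}\sigma\Big)\,dx\ \to_p\ \int_BE\Psi(U_x)\,dx .\tag{8}$$

**Remark 2.1.** The limits do not involve $D^s\beta_0$. Every fixed piecewise constant image in BV has the same limiting risk and error law as the zero image, however irregular its boundaries. This gives a precise meaning to the statement that TV preserves edges.

**Remark 2.2.** If $\kappa>0$, then $r^2\asymp n^{-(2+2a)/(2+2a+d)}$ and $\sigma\asymp n^{-1/(2+2a+d)}$. These are the minimax orders over a TV ball for prediction and for $L^1$ loss. The lower bounds are the usual application of Assouad's lemma to order $h^{-d}$ disjoint bumps with vanishing moments, each of width and height of order $h$. See del Álamo and Munk (2020) for the $L^1$ bound in the white noise model.

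**Remark 2.3.** For anisotropic TV, one may minimize over images on an $N^d$ grid, provided that $N\ge n^{C_0}$ for a sufficiently large $C_0(a,d)$. Averaging over pixels does not increase this TV. By the Poincaré and Sobolev inequalities, it moves $\beta$ by at most $CN^{-c}\|\beta\|_{TV}$ in $H^{-a}$. Lemmas 6.1 and 6.2 then show that it raises the objective at $\hat\beta$ by at most $o_p(r^2)$.

## 3 Generalized scalar-on-image regression models

Let $Z\in\mathbb R^m$, $\xi=(\theta,\beta)$ and $\eta(\xi)=\theta^TZ+\langle X,\beta\rangle$. Given $(X,Z)$, the response has density $\exp\{Y\eta(\xi_0)-b(\eta(\xi_0))\}$ with respect to a fixed measure.

### 3.1 Estimation

Write $\mathbb P_n$ for the sample average. The estimator $\hat\xi=(\hat\theta,\hat\beta)$ minimizes, up to $o_p(r^2)$,

$$\mathbb P_n\{b(\eta(\xi))-Y\eta(\xi)\}+\lambda\|\beta\|_{TV}.\tag{9}$$

### 3.2 The limit law

Give $\mathcal H=\mathbb R^m\times H^{-a}$ the norm $\|\xi\|_{\mathcal H}^2=|\theta|^2+\|\Lambda\beta\|_2^2$. The Fisher information is $I(\xi,\xi')=E\{\ddot b(\eta(\xi_0))\eta(\xi)\eta(\xi')\}$.

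**B1** The function $b$ is finite on $\mathbb R$, and $\ddot b$ is positive, bounded and Lipschitz.

**B2** The sub-Gaussian norm of $\eta(\xi)$ is at most $C\|\xi\|_{\mathcal H}$, and $I(\xi)\ge c\|\xi\|_{\mathcal H}^2$. For some continuous $s>0$, the form $I(\xi,\xi')-\int s^2\Lambda\beta\,\Lambda\beta'$ is compact on $\mathcal H$.

Assumption B1 covers logistic regression. For an example of B2, let $X$ be a smooth mean plus $s_0\Lambda W'$, where $W'$ is white noise on $\mathbb T$ and $s_0$ is smooth and positive. Let $Z$ consist of an intercept and of variables that are jointly Gaussian with $X$ and have a nonsingular covariance given $X$. Conditioning on $\eta(\xi_0)$ changes the covariance form only by finite rank. Hence B2 holds with $s^2=s_0^2\,E\ddot b(\eta(\xi_0))$.

**Theorem 3.1.** *Suppose that $\beta_0\in\mathrm{BV}$ and that B1–B2 and (4) hold. Then (7) and (8) hold, and (6) holds with $I(\hat\xi-\xi_0)$ on the left.*

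## 4 Bootstrap inference

The limit law need not be computed. Choose a center $\tilde\xi=(\tilde\theta,\tilde\beta)$ and proceed as follows.

*Step 1.* Keep the predictors and draw new responses from the model at $\tilde\xi$. In the linear model, use $N(0,1)$ errors.

*Step 2.* Refit with the same $\lambda$ to obtain $\hat\xi^*$.

*Step 3.* Given the data, let $q_\alpha(x)$ be the $\alpha$-quantile of $\hat\beta^*(x)-\tilde\beta(x)$, and let $\hat\sigma$ be the median of $\|\hat\beta^*-\tilde\beta\|_1$. Set

$$C_\epsilon(x)=\big[\hat\beta(x)-q_{1-\alpha/2}(x)-\epsilon\hat\sigma,\ \ \hat\beta(x)-q_{\alpha/2}(x)+\epsilon\hat\sigma\big].$$

The margin $\epsilon\hat\sigma$ allows for possible atoms in the limit law. The *smoothed center* has $\tilde\theta=\hat\theta$ and $\tilde\beta=k_{\tilde h}*\hat\beta$. Here $k_{\tilde h}$ is a fixed smooth, compactly supported probability density rescaled to bandwidth $\tilde h$, with $\tilde h\to0$ and $\tilde h/h\to\infty$.

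**Theorem 4.1.** *Fix $\alpha\in(0,1)$ and $\epsilon>0$.*

*(i) Under the assumptions of Theorem 2.1 or 3.1, use the smoothed center. Then (6)–(8) hold for $\hat\xi^*-\tilde\xi$ with the same limits, and (7) holds in probability for the conditional law given the data. The sets*

$$\{x:\Pr(\beta_0(x)\in C_\epsilon(x))<1-\alpha-\epsilon\},\qquad \{x:\Pr(\beta_0(x)\in C_{-\epsilon}(x))>1-\alpha+\epsilon\}$$

*have volume tending to zero. The length of $C_\epsilon(x)$, averaged over $x$, is $O_p(\sigma)$.*

*(ii) Under the assumptions of Theorem 2.1 with $\kappa=0$, use the center $\tilde\beta=0$. Then the same conclusions hold uniformly over $\{\|\beta_0\|_{TV}\le V\}$, for every $V<\infty$.*

In (i), taking $\kappa>0$ gives lengths of the minimax order. In (ii), the loss in length can be an arbitrarily slowly growing factor, and $V$ need not be known. An exceptional set is unavoidable for shrinking intervals in (ii). Adding the indicator of a tiny ball changes $\beta_0$ by one on that ball while barely changing the law of the data.

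The smoothing in (i) cannot simply be omitted.

**Proposition 4.1.** *Under the assumptions of Theorem 2.1, let $s$ be constant and $\beta_0=0$. Use exact minimizers and the center $\tilde\beta=\hat\beta$. Then $r^{-2}I(\hat\beta^*-\hat\beta)\ge\mathcal R(s,0)-o_p(1)$, and along no subsequence does it converge in probability to the correct limit $\mathcal R(s,0)$.*

## 5 Conclusion

With correlated predictors, the error of the TV estimator is locally governed by the cell problem (5). This yields exact risk constants, pointwise limit laws and calibrated intervals for arbitrary images of bounded variation.

The convergence in (7) is in measure over locations. It does not describe the error on an edge, and it does not give a simultaneous band. We have assumed a periodic domain and a known dispersion, and we have not treated inference for $\theta_0$. Haar-diagonal designs are not covered. Neither are penalties above the range (4), including the choice $\lambda\asymp n^{-1/2}$ of Wang and Zhu. At the endpoint $a=d/2-1$, which includes planar white noise, the series in Lemma 6.1 diverges and a different analysis is needed.

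## 6 Appendix

The constants $c,C>0$ may change between lines. They do not depend on $n$, $\delta$, $R$ or the cell parameter $p$. The cell parameter $s$ ranges over a compact subset of $(0,\infty)$.

### 6.1 Proof of Theorems 2.1 and 3.1

We prove a version that also covers the bootstrap. Let $\mathcal F_n$ be a $\sigma$-field containing the predictors, and let $\xi_n=(\theta_n,\beta_n)$ be $\mathcal F_n$-measurable. Given $\mathcal F_n$, suppose that the errors $\varepsilon_i=Y_i-\dot b(\eta_i(\xi_n))$ are independent, centered and uniformly sub-Gaussian, with variances $\ddot b(\eta_i(\xi_n))$. Exponential family responses are sub-Gaussian because $\ddot b$ is bounded. Model (2) corresponds to $b(\eta)=\eta^2/2$.

Put $\mu_n=\kappa_nD\beta_n$, and let $\mu=p(x)\,dx+\mu^s$ be the Lebesgue decomposition of a fixed finite measure. Assume the following.

**C1** $\mathbb P_n|\ddot b(\eta(\xi_n))-\ddot b(\eta(\xi_0))|\to_p0$.

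**C2** For every continuous $\chi\ge0$, every $p'\in\mathbb R^d$ and every continuous vector field $z$,

$$\int\chi\,\varphi(\mu_n-p'dx)\le\int\chi\,\varphi(\mu-p'dx)+o_p(1),\qquad \int z\cdot\mu_n\to_p\int z\cdot\mu .$$

We prove (6)–(8) for $\hat\xi-\xi_n$, with $p(x)$ in place of $\kappa\nabla\beta_0(x)$. In (7) we use the conditional law given $\mathcal F_n$ and obtain convergence in probability. The theorems follow by taking $\xi_n=\xi_0$ and $\mu=\kappa D\beta_0$.

**Rescaling.** Write $\xi=\xi_n+(rt,\sigma v)$ and $w=(t,v)$. Define

$$\Lambda_h=h^{-a}\Lambda=(h^2+|hP|^2)^{-a/2},\qquad \|w\|^2=|t|^2+\|\Lambda_hv\|_2^2,\qquad \mathcal N(w)=\|w\|+h\|v\|_{TV}.$$

Put $g(w)=\eta(t,h^{-a}v)$ and $I_h(w)=I((t,h^{-a}v))$. Since $\lambda=r^2\kappa_n$, the increment of (9), divided by $r^2$, is the convex function

$$F_n(w)=Q_n(w)-S_n(w)+\int\varphi(\mu_n+hDv)-\int\varphi(\mu_n).$$

Here, with $\eta=\eta(\xi_n)$,

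$$Q_n(w)=r^{-2}\mathbb P_n\{b(\eta+rg(w))-b(\eta)-r\dot b(\eta)g(w)\},\qquad S_n(w)=\frac{h^{d/2}}{\sqrt n}\sum_i\varepsilon_ig_i(w).$$

Conditioning on $\mathcal F_n$ gives, for each fixed $w$ and $q\ge2$,

$$(E|S_n(w)|^q)^{1/q}\le C_qh^{d/2}\|w\|.\tag{10}$$

Define a random distribution $W_n$ by $S_n(0,v)=\langle W_n,\Lambda_hv\rangle$. Let $\vartheta$ be a smooth radial cutoff, equal to one for $|\omega|\le1$ and to zero for $|\omega|\ge2$. For dyadic $R\ge2$, put

$$m_R(\omega)=\vartheta(\omega/R)-\vartheta(R\omega),\qquad W^R=m_R(P)W,\qquad W_n^R=m_R(hP)W_n .$$

A *local expression* is built in finitely many steps from real variables $m(P)W$ with $m\in C_c^\infty(\mathbb R^d\setminus\{0\})$. Each step applies either a Lipschitz function to finitely many earlier expressions, or a convolution with an integrable kernel. An expression $\Phi$ defines a random variable on $\Omega$. It also defines a random function $[\Phi]_n$ on $\mathbb T$: replace each initial variable by $s^{-1}m(hP)W_n$, and each convolution by $f\mapsto\int k(y)f(\cdot-hy)\,dy$. Thus $W_n^R=s[W^R]_n$.

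We use local expressions to build an approximate minimizer of $F_n$ and a certificate of its optimality. Lemmas 6.1–6.5 follow the main argument.

**Step 1: construction.** Fix $\delta\in(0,1)$ and take $R$ from Lemma 6.4. Partition $\mathbb T$ into cubes $A_l$, $l\ge1$, so small that the averages $s_l,p_l$ of $s,p$ satisfy

$$|s-s_l|\le\delta R^{-d}\ \text{ on }A_l,\qquad \sum_l\int_{A_l}|p-p_l|\le\delta .\tag{11}$$

Note that $\sum_l|A_l|(1+|p_l|)\le C$. Let $u_l,z_l,e_l$ be given by Lemma 6.4 for $(s_l,p_l)$.

Since $\mu^s$ is singular, there are smooth functions $0\le\chi_l\le1$, supported inside $A_l$, such that

$$|A_l\cap\{\chi_l<1\}|\le\delta R^{-d}|A_l|,\qquad |\mu^s|\Big(\bigcup_l\operatorname{supp}\chi_l\Big)\le\delta .\tag{12}$$

Put $\chi_0=1-\sum_l\chi_l$. Choose a smooth field $z_0$ with values in $\mathbb B$ such that $\int z_0\cdot\mu\ge\int\varphi(\mu)-\delta$. Set

$$\bar v=\sum_l\chi_l[u_l]_n,\qquad \bar w=(0,\bar v),\qquad \bar z=\chi_0z_0+\sum_l\chi_l[z_l]_n .$$

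Both fields are smooth, and $\bar z$ takes values in $\mathbb B$. The field $z_0$ accounts for the edges. It varies on the macroscopic scale, so its rescaled divergence vanishes.

We claim that, up to errors $o(1)$ in $L^2(\mathbb T)$,

$$\Lambda_h\bar v=\sum_l\chi_l[\Lambda_0u_l]_n,\qquad h\nabla\bar v=\sum_l\chi_l[\nabla u_l]_n,\qquad \Lambda_h^{-1}h\operatorname{div}\bar z=\sum_l\chi_l\big[|P|^a\operatorname{div}z_l\big]_n .\tag{13}$$

Let $M_h(\omega)$ be the symbol of one of these three operators. The functions $[u_l]_n$ and $[z_l]_n$ are uniformly bounded. Their rescaled frequencies lie in fixed compact sets, which exclude zero in the case of $u_l$. Expand $\chi_l$ in its Fourier series. For its $j$th mode, $M_h(\omega+2\pi hj)-M_0(\omega)$ tends to zero uniformly on the relevant compact set. It is also bounded by a multiple of $(1+|j|)^{1+a}$, because the negative power can be large only when $|j|\gtrsim1/h$, and it never exceeds $h^{-a}$. Dominated convergence in $j$ applies. Finally, $\Lambda_h^{-1}h\operatorname{div}(\chi_0z_0)=O(h^{1+a})$. This proves (13).

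By (13) and Lemmas 6.3 and 6.5, $\mathcal N(\bar w)\le C+o_p(1)$. Each fixed Fourier coefficient of $\Lambda_h\bar v$ tends to zero. Compactness in A3 or B2 therefore gives, uniformly in $w$,

$$I_h(\bar w,w)=\langle s^2\Lambda_h\bar v,\Lambda_hv\rangle+o(1)\|w\|.\tag{14}$$

**Step 2: the residual is small.** Let

$$\bar e=s^2\Lambda_h\bar v-W_n^R-\Lambda_h^{-1}h\operatorname{div}\bar z .$$

By (13), up to $o(1)$ in $L^2$, this equals

$$\sum_l\chi_l\big\{s_l[e_l]_n+(s^2-s_l^2)[\Lambda_0u_l]_n-(s-s_l)[W^R]_n\big\}-\chi_0s[W^R]_n .$$

We have $E(W^R)^2\le CR^d$. Thus (11), (12) and Lemmas 6.3–6.5 give

$$\|\bar e\|_2^2\le C\delta+o_p(1).\tag{15}$$

**Step 3: the field $\bar z$ is nearly a subgradient.** For a vector measure $\nu$, let $\Gamma(\nu)=\int\varphi(\nu)-\int\bar z\cdot\nu$. This functional is subadditive, and $0\le\Gamma(\nu)\le2\int\varphi(\nu)$. Up to a measure of mass $o(1)$,

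$$\mu_n+hD\bar v=\chi_0\mu_n+\sum_l\chi_l(\mu_n-p_l\,dx)+\sum_l\chi_l[p_l+\nabla u_l]_n\,dx .$$

For the first term,

$$\Gamma(\chi_0\mu_n)\le\int\varphi(\mu_n)-\int z_0\cdot\mu_n+2\int\chi_0(1-\chi_0)\varphi(\mu_n)\le C\delta+o_p(1)$$

by C2, (11) and (12). The same three facts bound the mass of the second term by $C\delta+o_p(1)$.

For the third term, $\bar z=[z_l]_n$ on $\{\chi_l=1\}$. By Lemmas 6.4 and 6.5, its contribution is at most

$$\sum_l\Big\{\delta|A_l|(1+|p_l|)+2|A_l\cap\{\chi_l<1\}|\,E\varphi(p_l+\nabla u_l)\Big\}+o_p(1).$$

Lemma 6.3 and (12) bound this by $C\delta+o_p(1)$. Hence

$$\Gamma(\mu_n+hD\bar v)\le C\delta+o_p(1).\tag{16}$$

**Step 4: comparison with the estimator.** Let $\hat w$ be the rescaled estimator, and put $w'=\hat w-\bar w=(t',v')$. Integration by parts gives

$$\int\varphi(\mu_n+hD\hat v)-\int\varphi(\mu_n+hD\bar v)\ge-\langle\Lambda_h^{-1}h\operatorname{div}\bar z,\Lambda_hv'\rangle-\Gamma(\mu_n+hD\bar v).$$

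Combine this with (14), (16) and Lemmas 6.1 and 6.2. We obtain

$$o_p(1)\ge F_n(\hat w)-F_n(\bar w)\ge\tfrac12I_h(w')+\langle\bar e,\Lambda_hv'\rangle-\zeta_{n,R}\,\mathcal N(w')-C\delta-o_p(1).$$

Coercivity of $I_h$ and (15) yield

$$\|w'\|^2\le C\delta+C\zeta_{n,R}\,\mathcal N(w')+o_p(1).$$

Here $E\zeta_{n,R}\le C\delta+o(1)$ and $\mathcal N(w')\le\mathcal N(\hat w)+C+o_p(1)$. The sequence $\mathcal N(\hat w)$ is tight and does not depend on $\delta$. Using also (19), we conclude that for every $\epsilon>0$,

$$\lim_{\delta\to0}\limsup_{n\to\infty}\Pr\big(\|\hat w-\bar w\|+\|\hat v-\bar v\|_1>\epsilon\big)=0 .\tag{17}$$

**Step 5: the limits.** By (13), (14) and Lemma 6.5,

$$I_h(\bar w)\to_p\sum_lE(\Lambda_0u_l)^2\int s^2\chi_l^2 .$$

By (11), (12) and (22), this differs from $\sum_l|A_l|\mathcal R(s_l,p_l)$ by at most $C\delta^{1/(2+2a)}$. The last sum tends to $\int\mathcal R(s(x),p(x))\,dx$ as $\delta\to0$, because $\mathcal R$ is continuous with linear growth and (11) holds. Together with (17), this proves (6).

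On $\{\chi_l=1\}$ we have $\bar v(x)=[u_l]_n(x)$, whose conditional law tends to the law of $u_l$ by Lemma 6.5. The remaining locations have volume at most $\delta$. Moreover,

$$\sum_l\int_{A_l}E|u_l-U_{s(x),p(x)}|\,dx\to0\qquad(\delta\to0)$$

by (22), continuity and linear growth. Replacing $\bar v$ by $\hat v$ changes the expected integral in (7) by at most $E\min(2,\|\hat v-\bar v\|_1)$. Thus (17) proves (7). The same approximations and the spatial averaging in Lemma 6.5 prove (8). ∎

**Lemma 6.1.** *Let $\zeta_{n,R}=\sup_{\mathcal N(w)\le1}|S_n(w)-\langle W_n^R,\Lambda_hv\rangle|$. There is $\gamma>0$ such that*

$$E\zeta_{n,R}\le C(R^{-\gamma}+h^{d/2}),\qquad E\|W_n^R\|_2^2\le CR^d .\tag{18}$$

*These bounds use only (10). Also,*

$$\|v\|_1\le C\|w\|^{1/(1+a)}\mathcal N(w)^{a/(1+a)}.\tag{19}$$

*For $u\in\mathcal D$, put $\|u\|=\{E(\Lambda_0u)^2\}^{1/2}$ and $\mathcal N(u)=\|u\|+E\varphi(\nabla u)$. Then*

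$$|\langle W,\Lambda_0u\rangle-E(W^R\Lambda_0u)|\le CR^{-\gamma}\mathcal N(u),\qquad E|u|\le C\|u\|^{1/(1+a)}\mathcal N(u)^{a/(1+a)}.\tag{20}$$

*Proof.* By (10), each Fourier coefficient of $W_n$ has second moment at most $Ch^d$. Counting frequencies gives the bound for $W_n^R$, and also $E\|\vartheta(RhP)W_n\|_2^2\le C(R^{-d}+h^d)$. The coordinates $t$ contribute $O(h^{d/2})$ to $E\zeta_{n,R}$.

For the high frequencies, write $1-\vartheta(\omega/R)=\sum_K\psi(\omega/K)$, where $K\ge R$ is dyadic and $\psi(\omega)=\vartheta(\omega/2)-\vartheta(\omega)$. Let $\tilde\psi$ be a smooth annular cutoff equal to one on the support of $\psi$. Put $f_K=\tilde\psi(hP/K)\Lambda_hv$. Applying (10) at each point gives

$$E\|\psi(hP/K)W_n\|_q\le C_qK^{d/2}.$$

The function $f_K$ is the convolution of $hDv$ with a kernel of $L^1$ norm at most $CK^{-1-a}$. If $\mathcal N(w)\le1$, then $\|f_K\|_1\le CK^{-1-a}$ and $\|f_K\|_2\le C$. Hence

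$$\|f_K\|_{q/(q-1)}\le CK^{-(1+a)(1-2/q)}.$$

Since $1+a>d/2$, we can choose $q$ with $(1+a)(1-2/q)>d/2$. Hölder's inequality and summation over $K$ prove (18).

For any $K\ge1$, we have $\|\vartheta(hP/K)v\|_2\le CK^a\|w\|$ and $\|v-\vartheta(hP/K)v\|_1\le CK^{-1}h\|v\|_{TV}$. Optimizing over $K$ gives (19).

The same argument with $L^q(\Omega)$ in place of $L^q(\mathbb T)$ proves (20). Indeed, convolution obeys the same norm bounds, and $m(P)W$ is Gaussian with variance $(2\pi)^{-d}\int|m|^2$. ∎

This calculation with $h=1$, combined with Bernstein's inequality for trigonometric polynomials, also defines $\langle X,\beta\rangle$ simultaneously for all $\beta\in\mathrm{BV}$. Its dyadic series converges almost surely, uniformly on BV balls. The pairing is therefore $L^1$-continuous on these balls.

**Lemma 6.2.** *Assume C1. For every $M$,*

$$\sup_{\mathcal N(w)\le M}|Q_n(w)-\tfrac12I_h(w)|\to_p0,\qquad \sup_{\mathcal N(w)\le M}\mathbb P_ng(w)^2=O_p(1).$$

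*If also $\int\varphi(\mu_n)=O_p(1)$, then $\mathcal N(\hat w)=O_p(1)$, and an exact minimizer exists with probability tending to one.*

*Proof.* Apply Lemma 6.1 with $R=2$ to $h^{d/2}$ times the isonormal process for $\|\cdot\|$. This shows that $\{\mathcal N\le M\}$ has Gaussian width at most $CMh^{-d/2}$. Applied with Rademacher signs in place of the errors, it bounds the Rademacher average of the class $g(w)$ by $CMr$.

We use the following consequence of Dirksen (2015, Theorem 5.5) and the majorizing measure theorem. Suppose that a sub-Gaussian linear process $g$ is indexed by a subset of a Hilbert space that contains zero and has radius $M$ and Gaussian width $G$. Then

$$E\sup|\mathbb P_ng^2-Eg^2|\le C(MG/\sqrt n+G^2/n).$$

Here the right side is $O(r)$. The bound applies both to $g$ and to $\ddot b(\eta(\xi_0))^{1/2}g$.

For fixed $B$, symmetrization and contraction (Ledoux and Talagrand 1991) give uniform convergence for $\min(g^2,B^2/2)$. Subtracting, and using $g^21\{|g|>B\}\le2(g^2-B^2/2)_+$, we get

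$$\sup\mathbb P_ng^21\{|g|>B\}\le C_MB^{-2}+o_p(1).$$

By Taylor's formula and B1, the difference between $Q_n$ and $\frac12\mathbb P_n\ddot b(\eta(\xi_0))g^2$ is at most

$$CB^2\big\{\mathbb P_n|\ddot b(\eta(\xi_n))-\ddot b(\eta(\xi_0))|+rB\big\}+C\,\mathbb P_ng^21\{|g|>B\}.$$

Letting $n\to\infty$ and then $B\to\infty$ proves the first assertions.

Fix $\epsilon>0$. Choose $R$ and then $C'$ so that, for large $n$, with probability at least $1-\epsilon$,

$$\zeta_{n,R}\le\tfrac12,\qquad \|W_n^R\|_2+\int\varphi(\mu_n)\le C'.$$

On this event, uniformly over $\mathcal N(w)=M$,

$$F_n(w)\ge c\|w\|^2-C'\|w\|+h\|v\|_{TV}-M/2-2C'-o_p(1)\ge M/2-C''-o_p(1).$$

For large $M$ this exceeds one. Since $F_n$ is convex and $F_n(0)=0$, it also exceeds one outside the ball. This proves tightness. Existence follows from compactness of BV balls in $L^1$ and lower semicontinuity. ∎

Let $J^R$ be the functional (5) with $E(W^R\Lambda_0u)$ in place of $\langle W,\Lambda_0u\rangle$. Write $J=J_{s,p}$ and $j=\inf J$.

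**Lemma 6.3.** *Proposition 2.1 holds. There is $R_0$ such that, if $J(u)\le1+|p|$, or if $J^R(u)\le1+|p|$ for some $R\ge R_0$, then*

$$\|u\|^2+\mathcal N(u)\le C(1+|p|).\tag{21}$$

*If $J(u)\le j+\delta(1+|p|)$ with $\delta\le1$, then*

$$\big|s^2\|u\|^2-\mathcal R(s,p)\big|+E|u-U_{s,p}|\le C\delta^{1/(2+2a)}(1+|p|).\tag{22}$$

*For every nonzero, real, even $\psi\in C_c^\infty(\mathbb R^d\setminus\{0\})$, the variable $\psi(P)\Lambda_0U_{s,p}$ is not essentially bounded.*

*Proof.* By (20), for $R_0$ large, the noise terms in $J$ and $J^R$ are at most $\mathcal N(u)/2+C\|u\|$ in absolute value. Also, $E\varphi(p+\nabla u)-\varphi(p)\ge E\varphi(\nabla u)-2\varphi(p)$. This proves (21) and $-\infty<j\le0$.

Evaluating $J$ at a midpoint gives

$$\tfrac14s^2\|u-u'\|^2\le J(u)+J(u')-2j .$$

Along a minimizing sequence, $\Lambda_0u_k$ is therefore Cauchy in $L^2$. By (20) and (21), $u_k$ is Cauchy in $L^1$. Call the limits $\Lambda_0U$ and $U$. The same inequalities give uniqueness, (22), and $\mathcal R+E|U|\le C(1+|p|)$. Every element of $\mathcal D$ has mean zero, so $EU=0$.

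On sets where $\mathcal N$ is bounded, $J_{s,p}(u)$ is continuous in $(s,p)$ uniformly in $u$. Near-minimizers for nearby parameters are thus near-minimizers for $(s,p)$. By (22), $U$ and $\mathcal R$ are continuous.

Finally, take $f\in L^2(\Omega)$ and $u=|P|^a\psi(P)f$. In the inequality $J(u_k+tu)\ge j$, let $k\to\infty$ and then let $t\to0$ from either side. This gives

$$\big|E\big[f\{s^2\psi(P)\Lambda_0U-s\psi(P)W\}\big]\big|\le E\varphi(\nabla u)\le C_\psi E|f|.$$

The expression in braces is therefore essentially bounded. Since $\psi(P)W$ is a nondegenerate Gaussian, $\psi(P)\Lambda_0U$ is unbounded. It is the convolution of $U$ with an integrable kernel, so $U\ne0$ and $\mathcal R>0$. ∎

Fix an even Schwartz probability density $\rho$ whose Fourier transform $\hat\rho$ is supported in the unit ball.

**Lemma 6.4.** *For every $\delta\in(0,1)$ there is $R$, with $R^{-\gamma}\le\delta$, for which the following holds. For each $(s,p)$ there are local expressions $u=\psi(P)F$ and $z=\hat\rho(P/L)H$. Here $\psi$ is a smooth annular cutoff, and $F$ and $H$ are bounded Lipschitz functions of finitely many initial variables, with $H$ taking values in $\mathbb B$. They satisfy*

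$$J(u)\le j+\delta(1+|p|),\qquad Ee^2+E\{\varphi(p+\nabla u)-z\cdot(p+\nabla u)\}\le\delta(1+|p|),$$

*where $e=s\Lambda_0u-W^R-s^{-1}|P|^a\operatorname{div}z$ is also a local expression.*

*Proof.* By (20) and (21), we can choose $R\ge R_0$ with $R^{-\gamma}\le\delta$ so that $|J-J^R|\le\delta(1+|p|)/4$ on the sublevel sets in Lemma 6.3. For a $\mathbb B$-valued $z$ with bounded spectrum, define

$$K(z)=p\cdot Ez-\varphi(p)-\tfrac12E\big(W^R+s^{-1}|P|^a\operatorname{div}z\big)^2 .$$

Stationarity gives $E(z\cdot\nabla u)=-E(u\operatorname{div}z)$. Completing the square,

$$J^R(u)-K(z)=\tfrac12Ee^2+E\{\varphi(p+\nabla u)-z\cdot(p+\nabla u)\}.\tag{23}$$

Both terms on the right are nonnegative.

For $L\ge2R$, the functional $J^R$ is continuous and strongly convex on the Hilbert space $\mathcal D_L$. Let $u_L$ be its minimizer, so that $J^R(u_L)\downarrow\inf_{\mathcal D}J^R$. Let $\Pi_L$ be the projection onto $\mathcal D_L$. The subgradient rule provides a $\mathbb B$-valued $z_L$ such that

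$$z_L\cdot(p+\nabla u_L)=\varphi(p+\nabla u_L),\qquad s\Lambda_0u_L=W^R+s^{-1}|P|^a\operatorname{div}\Pi_Lz_L .$$

Multiplying the second identity by $s\Lambda_0u_L$ and taking expectations yields

$$J^R(u_L)=p\cdot Ez_L-\varphi(p)-\tfrac12s^2\|u_L\|^2 .$$

Put $z_L'=\hat\rho(P/L)z_L$. This is an average of translates of $z_L$, so it lies in $\mathbb B$ and has the same mean. Its spectrum lies in $\{|\omega|\le L\}$. Hence, in $L^2(\Omega)$,

$$W^R+s^{-1}|P|^a\operatorname{div}z_L'=s\hat\rho(P/L)\Lambda_0u_L+\{1-\hat\rho(P/L)\}W^R+O(L^{-1-a}).$$

The last term comes from frequencies below $1/L$. The middle term tends to zero, $|\hat\rho|\le1$, and $\|u_L\|$ is bounded in $L$. Thus $K(z_L')\ge J^R(u_L)-o(1)$, and the gap (23) tends to zero as $L\to\infty$.

Fix a large $L$, and take $\psi=1$ on $\{1/L\le|\omega|\le L\}$. The initial variables generate the $\sigma$-field of $W$. We can therefore approximate $u_L$ and $z_L$ in $L^2$ by bounded Lipschitz functions $F$ and $H$ of finitely many of them. Projecting onto $\mathbb B$ makes $H$ take values there. All the quantities above are $L^2$-continuous in $F$ and $H$, which gives the two inequalities.

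Finally, $|\omega|^a\omega\,\hat\rho(\omega/L)$ has an integrable kernel, since its dyadic piece at frequency $2^{-k}$ has kernel norm $O(2^{-k(1+a)})$. Hence $e$ is a local expression. ∎

**Lemma 6.5.** *Assume C1, and let $\Phi$ be a finite vector of local expressions. For each $x$, the conditional law of $[\Phi]_n(x)$ given $\mathcal F_n$ converges in probability to the law of $\Phi$. If $\chi$ is bounded and measurable, and $\Psi$ is continuous with polynomial growth, then*

$$\int\chi\,\Psi([\Phi]_n)\ \to_p\ E\Psi(\Phi)\int\chi .$$

*Proof.* By (10) and induction on the expression, every moment of $[\Phi]_n(x)$ is bounded uniformly in $n$ and $x$. In the same way,

$$\sup_{n,x}E|[\Phi]_n(x+hy)-[\Phi]_n(x)|^2\to0\qquad(y\to0).$$

Each convolution can thus be replaced by a finite sum, with an arbitrarily small $L^2$ error that is uniform in $n$ and $x$. The same is true on $\Omega$. It remains to find the joint limit of finitely many initial variables at points $x+hy$.

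If $k$ is the kernel of $m$, then

$$m(hP)W_n(x+hy)=n^{-1/2}\sum_i\varepsilon_i\,\eta_i(0,\Lambda^{-1}f_n),$$

where $f_n$ is the periodization of $h^{-d/2}k\{y+(x-\cdot)/h\}$. These deterministic functions are bounded and weakly null in $L^2(\mathbb T)$. By C1, Chebyshev's inequality and compactness in A3 or B2, the conditional covariance of two such sums is

$$\int s^2f_nf_n'+o_p(1).$$

For a common base point $x$, this tends to $s(x)^2$ times the corresponding white noise covariance. For different base points it tends to zero. The sum of the conditional fourth moments of the summands is $O_p(1/n)$.

Lyapunov's theorem now proves the first assertion. It also shows that $[\Phi]_n(x)$ and $[\Phi]_n(x')$ have independent limits when $x\ne x'$. By the moment bounds and dominated convergence, the spatial integral has the stated limiting mean and a vanishing variance. ∎

### 6.2 Proof of Theorem 4.1

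For (i), let $\mathcal F_n$ be generated by the data and take $\xi_n=\tilde\xi$. We verify C1 and C2 with $\mu=\kappa D\beta_0$. Write

$$\tilde\xi-\xi_0=(r\hat t,\ \sigma k_{\tilde h}*\hat v)+(0,\ k_{\tilde h}*\beta_0-\beta_0).$$

Convolution does not increase $\mathcal N$. By Lemma 6.2, the first term has a predictor with empirical mean square $O_p(r^2)$. The second term is deterministic and tends to zero in $\mathcal H$. Since $\ddot b$ is Lipschitz, C1 follows.

By (19),

$$\kappa_n\|\tilde\beta-k_{\tilde h}*\beta_0\|_{TV}\le C(h/\tilde h)\|\hat v\|_1\to_p0 .$$

So $\mu_n-k_{\tilde h}*\mu$ has mass $o_p(1)$. Jensen's inequality gives

$$\varphi(k_{\tilde h}*\mu-p'dx)\le k_{\tilde h}*\varphi(\mu-p'dx).$$

Mollified measures converge weakly, so C2 holds. Section 6.1 now gives (6)–(8) for the bootstrap.

For (ii), C1 is automatic. If $\beta_n$ is any deterministic sequence with $\|\beta_n\|_{TV}\le V$, then $\mu_n$ has mass tending to zero, and C2 holds with $\mu=0$. This applies both to the original fit and to the bootstrap centered at zero. Since the sequence is arbitrary, the limits are uniform. The argument below also applies along any such sequence.

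Write $\hat v^*=(\hat\beta^*-\tilde\beta)/\sigma$. Apply (8) with $\Psi(t)=\min(1,|t|)$. Since $U_x\neq0$, we get $\hat\sigma\ge c\sigma$ with probability tending to one. Lemma 6.2 and (19) give $\hat\sigma=O_p(\sigma)$.

Every subsequence has a further subsequence along which, for almost every $x$, the law of $\hat v(x)$ tends to that of $U_x$, and the conditional law of $\hat v^*(x)$ does so in probability. Fix such an $x$. Let $q_t^-$ and $q_t^+$ be the smallest and largest $t$-quantiles of $U_x$, and put $\epsilon'=c\epsilon/2$. With probability tending to one, $q_t(x)/\sigma\in[q_t^--\epsilon',q_t^++\epsilon']$ for $t=\alpha/2$ and $t=1-\alpha/2$. The portmanteau theorem yields

$$\liminf\Pr\{\beta_0(x)\in C_\epsilon(x)\}\ge\Pr\big(q^+_{\alpha/2}-\epsilon'<U_x<q^-_{1-\alpha/2}+\epsilon'\big)\ge1-\alpha,$$

$$\limsup\Pr\{\beta_0(x)\in C_{-\epsilon}(x)\}\le\Pr\big(q^-_{\alpha/2}+\epsilon'\le U_x\le q^+_{1-\alpha/2}-\epsilon'\big)\le1-\alpha .$$

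Dominated convergence proves the coverage statements.

For the length, let $B=\{\|\hat v^*\|_1\le M\}$. When $M$ is large, $B$ has conditional probability at least $1-\alpha/4$, except on data sets of arbitrarily small probability. By Markov's inequality, both bootstrap quantiles are then at most

$$(4\sigma/\alpha)\,E\{|\hat v^*(x)|1_B\mid\mathcal F_n\}$$

in absolute value. The integral of this bound over $x$ is at most $4\sigma M/\alpha$. ∎

### 6.3 Proof of Proposition 4.1

There are no covariates, so we identify $w$ with $v$. Put $\mathcal T(v)=h\|v\|_{TV}$ and $\langle v,v'\rangle_n=\mathbb P_ng(v)g(v')$. Let $v_+=(\hat\beta^*-\hat\beta)/\sigma$, and let $v_0$ be the rescaled fit to the bootstrap errors alone. By Lemma 6.2, $\mathcal N$ is $O_p(1)$ at $\hat v$, $v_+$ and $v_0$. On these functions, $\langle\cdot,\cdot\rangle_n$ agrees with $I_h$ up to $o_p(1)$.

Let $S^*$ be the bootstrap score, and put $\ell_0=S^*-\langle v_0,\cdot\rangle_n$ and $\ell_+=S^*-\langle v_+,\cdot\rangle_n$. The optimality conditions say that $|\ell_0|,|\ell_+|\le\mathcal T$ and

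$$\ell_0(v_0)=\mathcal T(v_0),\qquad \ell_+(\hat v+v_+)=\mathcal T(\hat v+v_+).$$

Thus $\langle v_+-v_0,v_0\rangle_n=\ell_0(v_0)-\ell_+(v_0)\ge0$, which gives

$$\|v_+\|_n^2\ge\|v_0\|_n^2+\|v_+-v_0\|_n^2 .$$

Since $\|v_0\|_n^2\to_p\mathcal R=\mathcal R(s,0)$, the first assertion follows. Suppose, for a contradiction, that $\|v_+\|_n^2\to_p\mathcal R$ along a subsequence. Then $\|v_+-v_0\|\to_p0$ along it.

Let $u_k$ be a minimizing sequence for $J_{s,0}$, with limit $U$. By (20), $s\langle W,\Lambda_0u_k\rangle$ has a limit $G_\infty$. Hence $E\varphi(\nabla u_k)$ has a limit $T_\infty$. Comparing $u_k$ with its positive multiples gives $G_\infty-\mathcal R=T_\infty$.

Because $s$ is constant and $\mu=0$, Section 6.1 needs no partition, and (17) holds with $\bar v=[u]_n$ for a single expression $u$. Lemma 6.5 holds jointly for the original and bootstrap errors, with two independent white noises. Its proof is unchanged, since all cross-covariances given the predictors vanish. These facts and (18) give

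$$\mathcal T(\hat v+v_+)=S^*(\hat v+v_0)-\langle v_0,\hat v+v_0\rangle_n+o_p(1)\to_pG_\infty-\mathcal R=T_\infty .$$

Let $\nu_L=\nabla\hat\rho(P/L)U$, and let $\nu_L'$ be an independent copy. Smoothing by $\hat\rho(hP/L)$ does not increase $\mathcal T$. For fixed $L$, the TV of the smoothed function is Lipschitz in $\|\cdot\|$. The same approximations therefore yield

$$E\varphi(\nu_L+\nu_L')\le T_\infty\qquad\text{for every }L.\tag{24}$$

On the other hand, $J(\hat\rho(P/L)u_k)\ge j$. Smoothing does not increase the quadratic term. By (20), it changes the noise term by $o(1)$ as $L\to\infty$, uniformly in $k$. Hence

$$\liminf_{L\to\infty}E\varphi(\nu_L)\ge T_\infty .\tag{25}$$

By uniqueness, $U$ is an odd function of $W$, so $\nu_L$ is symmetric. The triangle inequality then gives

$$E\varphi(\nu_L+\nu_L')\ge E\max\{\varphi(\nu_L),\varphi(\nu_L')\}=E\varphi(\nu_L)+\tfrac12E|\varphi(\nu_L)-\varphi(\nu_L')|.$$

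With (24) and (25), this forces $\varphi(\nu_L)\to T_\infty$ in $L^1(\Omega)$.

For $\psi$ as in Lemma 6.3, there is an integrable $k\ge0$, independent of $L$, such that

$$|\psi(P)\Lambda_0\hat\rho(P/L)U|\le\int k(y)\,\varphi(\nu_L(-y))\,dy .$$

Letting $L\to\infty$ gives $|\psi(P)\Lambda_0U|\le T_\infty\int k$ almost surely. This contradicts Lemma 6.3. ∎
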